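# Observation Noise and the Number of Local Minima in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network trained with a penalty on its distance from initialization computes the posterior mean of a Gaussian process with the Neural Tangent Kernel (NTK-GP). The penalty strength is the variance of the observation noise. For smooth activations this loss has a single minimum near initialization. We determine its landscape for ReLU networks of any fixed depth as the width $n$ grows. (i) The number of local minima below the initial loss is $2^{(\kappa+o(1))\sqrt n}$, where $\kappa>0$ is an explicit weighted $\ell_1$ norm of the residuals of the GP. These minima are all strict, and all of them approximate the posterior mean. (ii) Their losses fill an interval of length of order $n^{-1/2}$, and we find the exact exponential rate of their number below each level. For almost all labels, gradient descent never reaches the global minimum.

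## 1 Introduction

The Neural Tangent Kernel (NTK) of Jacot et al. (2018) links the training of wide networks to Gaussian process (GP) regression. In its original form the link covers noiseless observations (Lee et al., 2019). Calvo-Ordoñez et al. (2026) extend it to noise variance $\beta>0$ and to arbitrary prior means. They shift the output of the network and add the penalty $\frac\beta2\|\theta-\theta_0\|^2$ of Hu et al. (2020). Their proof shows that the penalty dominates the curvature of the network, so that training finds the global minimum.

That argument needs an activation with a Lipschitz derivative, which excludes ReLU. Without noise the exclusion has little effect on the landscape: the residuals vanish at a minimum, and the kinks of the network enter the first-order conditions only through the residuals. With noise the residuals persist. Each kink of the network then becomes a convex or concave crease in the loss, and no quadratic penalty can remove a concave crease.

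We show that these creases split the single minimum into many, and we count them. Our contributions are the following:

- We prove that there are $2^{(\kappa+o(1))\sqrt n}$ local minima below the initial loss, with a closed form for $\kappa$. This holds at every depth, on every fixed set of distinct inputs, and for typical initializations.
- We show that each of these minima computes the NTK-GP posterior mean up to a vanishing error.
- We determine the number of minima below each loss level, to leading exponential order.
- We give an explicit lower bound on the gap between the loss reached by gradient methods and the global minimum.

## 2 Preliminaries

**Network.** We use the NTK parametrization with $L\ge1$ hidden layers and $\phi(h)=\max(h,0)$:
$$h^l=n_{l-1}^{-1/2}W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l),\qquad f(x,\theta)=h^{L+1}.$$
Here $x^0=x\in\mathbb R^d$, $n_0=d$, $n_1=\dots=n_L=n$ and $n_{L+1}=1$. The vector $\theta$ contains all weights and biases. At the initialization $\theta_0$ they are independent, with laws $\mathcal N(0,\sigma_w^2)$ and $\mathcal N(0,\sigma_b^2)$, where $\sigma_w,\sigma_b>0$.

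**Kernels.** Set $Q^1(x,x')=x\cdot x'/d$ and $\Theta^1=Q^1+1$. Let $\Sigma^l=\sigma_w^2Q^l+\sigma_b^2$, and let $G^l$ be a centered GP with covariance $\Sigma^l$. Define
$$\begin{aligned}Q^{l+1}(x,x')&=\mathbb E\,\phi(G^l(x))\phi(G^l(x')),\\ \Theta^{l+1}(x,x')&=Q^{l+1}(x,x')+1+\sigma_w^2\,\mathbb P\big(G^l(x)>0,\ G^l(x')>0\big)\,\Theta^l(x,x').\end{aligned}\tag{1}$$
The NTK is $\Theta=\Theta^{L+1}$. We also use the backward variances $\Pi^l=\sigma_w^2(\sigma_w^2/2)^{L-l}$.

**The NTK-GP.** Fix distinct inputs $\mathbf x_1,\dots,\mathbf x_N$, a prior mean $m$, labels $\mathbf y\ne m(\mathbf x)$ and a noise variance $\beta>0$. Subscripts $i,i'$ on a kernel denote evaluation at $\mathbf x_i,\mathbf x_{i'}$. The posterior mean is
$$\mu(x')=m(x')+\Theta_{x',\mathbf x}\,\alpha,\qquad \alpha=(\Theta_{\mathbf x,\mathbf x}+\beta I)^{-1}(\mathbf y-m(\mathbf x))=\frac{\mathbf y-\mu(\mathbf x)}{\beta}.$$

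**Asymptotics.** Everything except $n$ is fixed. "With high probability" (w.h.p.) means with probability tending to one. Limits of random variables, including $o(1)$ terms, are in probability. The notation $\tilde O$ hides deterministic constants and powers of $\log n$.

## 3 Motivation

The shifted network and regularized loss of Calvo-Ordoñez et al. (2026) are
$$\tilde f(x,\theta)=f(x,\theta)-f(x,\theta_0)+m(x),\qquad \mathcal L^\beta(\theta)=\tfrac12\|\tilde f(\mathbf x,\theta)-\mathbf y\|^2+\tfrac\beta2\|\theta-\theta_0\|^2 .$$
A descent method started at $\theta_0$ can only reach local minima in
$$\mathcal M=\{\theta:\ \theta\text{ is a local minimizer of }\mathcal L^\beta,\ \ \mathcal L^\beta(\theta)\le\mathcal L^\beta(\theta_0)\}.$$
This set contains every global minimizer. It lies in the ball of radius $\|\mathbf y-m(\mathbf x)\|/\sqrt\beta$ around $\theta_0$.

Two neighboring cases suggest that $\mathcal M$ should be simple. For a smooth activation, the Hessian bound in Lemma A.1 of that paper makes $\mathcal L^\beta$ strongly convex on this ball, so $|\mathcal M|=1$. For ReLU with $\beta=0$, the last-layer features remain linearly independent on any fixed ball, so every local minimum there has zero loss. Neither argument covers ReLU with $\beta>0$.

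> **Main Research Question.** How many local minima does a wide ReLU network have once observation noise is introduced? How do their losses differ, and which of them compute the GP posterior mean?

Section 4 counts the minima and identifies their predictions. Section 5 describes their losses.

## 4 Local Minima Created by Observation Noise

### 4.1 The Number of Local Minima

For each hidden layer $l$ and training point $i$, define
$$\kappa_{l,i}=\frac{|\alpha_i|\,\Theta^l_{ii}}{2\pi}\sqrt{\frac{\Pi^l}{\Sigma^l_{ii}}},\qquad \kappa=\sum_{l=1}^L\sum_{i=1}^N\kappa_{l,i}>0 .$$

**Theorem 4.1.** *W.h.p. the set $\mathcal M$ is finite and all its elements are strict local minima. Moreover,*
$$\frac{\log_2|\mathcal M|}{\sqrt n}\longrightarrow\kappa .$$

If all inputs have the same norm, $\kappa$ is a constant multiple of $\|\mathbf y-\mu(\mathbf x)\|_1/\beta$. It has a positive limit as $\beta\downarrow0$, so small noise does not make the exponent small.

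The proof is in Appendix D. Its starting point is the following picture. Call a hidden neuron evaluated at one training input a *gate*. Gates move by about $n^{-1/2}$, so about $\sqrt n$ of them can reach the kink. After rescaling by $\sqrt n$, the preactivation $p$ of such a gate approximately minimizes
$$\tfrac12(p-z)^2-w\,\phi(p),$$
where $w$ is proportional to the backpropagated residual. This function has two local minima exactly when $z<0<z+w$. There are $(\kappa+o(1))\sqrt n$ such *bistable* gates.

The work lies in showing that these gates can be set almost independently. In a deep network, switching all of them can move a single other gate across its whole bistable range. We prove that at every stationary point the total squared interaction is only polylogarithmic. We then freeze the gates in prescribed states, release the few that are strongly disturbed, and show that the release causes no further switches among the frozen gates.

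### 4.2 Every Local Minimum Computes the Posterior Mean

**Theorem 4.2.** *Fix $x'\in\mathbb R^d$. W.h.p.,*
$$\max_{\theta\in\mathcal M}|\tilde f(x',\theta)-\mu(x')|=\tilde O(n^{-1/2}).$$
*Uniformly over $\theta\in\mathcal M$, the number of gates whose preactivation is exactly zero is $(\kappa+o(1))\sqrt n$.*

This is also proved in Appendix D. The GP interpretation therefore survives the loss of uniqueness. The second statement says that $\log_2|\mathcal M|$ can be read off, to leading order, from any one local minimum.

## 5 Loss Values of the Local Minima

### 5.1 The Number of Minima below a Given Level

Let $U$ be uniform on $[0,1]$ and let $V$ be an independent exponential variable with mean one. Define
$$\gamma_{l,i}=\beta\alpha_i^2\,\Theta^l_{ii}\,\Pi^l,\qquad \Lambda(\tau)=\sum_{l,i}\kappa_{l,i}\,\mathbb E\log\big(1+e^{-\tau\gamma_{l,i}UV}\big),\qquad \bar s=\frac14\sum_{l,i}\kappa_{l,i}\gamma_{l,i}.$$

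**Theorem 5.1.** *For every $s>0$,*
$$\frac1{\sqrt n}\log\Big|\Big\{\theta\in\mathcal M:\ \mathcal L^\beta(\theta)\le\min\mathcal L^\beta+\frac s{\sqrt n}\Big\}\Big|\longrightarrow\mathcal C(s):=\inf_{\tau\ge0}\{\tau s+\Lambda(\tau)\}.$$
*Furthermore, $\sqrt n\,(\max_{\mathcal M}\mathcal L^\beta-\min\mathcal L^\beta)\to2\bar s$.*

See Appendix E for the proof. The loss is approximately additive over the bistable gates. For a gate in layer $l$ at input $i$, the gap between its two states has the limiting law of $\gamma_{l,i}UV/n$.

Since $\Lambda'(0)=-\bar s$, we have $\mathcal C(s)<\kappa\log2$ for $s<\bar s$. Hence all but a fraction $e^{-\Omega(\sqrt n)}$ of the local minima are not global.

### 5.2 Gradient Methods Miss the Global Minimum

Call a first-layer neuron *dead* if its preactivation at $\theta_0$ is negative on every training input. Let $\mathcal V$ be the set of parameters in which all dead neurons keep their initial incoming weights and biases. On $\mathcal V$ the gradient in those coordinates is zero. Gradient descent therefore stays in $\mathcal V$, as do its mini-batch and momentum versions and Adam. Put
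$$\pi_i=\mathbb P\big(G^1(\mathbf x_k)\le0\text{ for all }k\ \big|\ G^1(\mathbf x_i)=0\big).$$

**Theorem 5.2.** *We have*
$$\sqrt n\,\Big(\min_{\mathcal V}\mathcal L^\beta-\min\mathcal L^\beta\Big)\ge\frac14\sum_{i=1}^N\pi_i\,\kappa_{1,i}\,\gamma_{1,i}-o(1).$$

The proof is in Appendix E. If $\mathbf x_i$ is a vertex of the convex hull of the inputs, then $\pi_i>0$. The sum is therefore positive for almost every $\mathbf y$. By Theorem 5.1, these methods then remain above the global minimum by a constant fraction of the full range of losses in $\mathcal M$.

## 6 Related Work

**Regularization toward initialization.** Calvo-Ordoñez et al. (2026) prove linearization and global convergence for smooth activations. Plenk et al. (2026) extend the linearization to classification. For deep ReLU networks, Zhou et al. (2020) show that gradient descent on the penalized loss stays near the ridge solution, using estimates of Allen-Zhu et al. (2019). Such estimates anticipate the qualitative content of the first part of Theorem 4.2. They do not resolve individual minima.

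**Spurious minima and overparameterization.** Auer et al. (1995) construct datasets on which one neuron has exponentially many local minima. Safran and Shamir (2018) and He et al. (2020) prove that ReLU networks can have spurious minima. Laurent and von Brecht (2018) and Yun et al. (2019) study optimality at nondifferentiable points.

In the other direction, most activation regions of wide two-layer networks are favorable, both without regularization (Karhadkar et al., 2024) and with weight decay (Boursier et al., 2026). With weight decay, sufficiently wide two-layer networks have no strict spurious minima (Wang et al., 2022). For the penalty centered at $\theta_0$, we find that their number grows with the width.

**Landscape complexity.** Exact exponential counts are known for spherical spin glasses (Auffinger et al., 2013; Subag, 2017), which Choromanska et al. (2015) proposed as a model of deep networks. For empirical risks with Gaussian data and a bounded number of neurons, the Kac–Rice method gives formulas or bounds for expected counts, and replica calculations predict typical counts (Maillard et al., 2020, 2026; Asgari et al., 2025; Montanari and Saeed, 2026). We know of no earlier result giving the exact exponential rate of the typical count for the training loss of a deep network.

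**Techniques.** Independent double wells with random gaps form the two-level-system model of glasses (Anderson et al., 1972). Bounds on sparse perturbations of ReLU networks appear in Allen-Zhu et al. (2019). Holding back a small independent part of the randomness, as we do in Appendix A, is the sprinkling device of percolation theory.

## 7 Conclusion and Future Work

Observation noise gives a wide ReLU network $2^{(\kappa+o(1))\sqrt n}$ strict local minima near initialization. Their number and the distribution of their losses are determined by the residuals of the GP that they all approximate.

Our results are asymptotic, keep the dataset and depth fixed, and do not address distant minima whose loss grows with $n$. We have also not identified which minimum gradient flow selects. Doing so would turn the bound of Theorem 5.2 into an exact limit.

## Appendix A. A Reference Network near Initialization

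A *unit* $g=(l,j,i)$ is neuron $j$ of layer $l$ evaluated at $\mathbf x_i$. It is a gate if $l\le L$ and an *output* otherwise. We stack preactivations and activations into vectors $h,x$ indexed by units, with $x=0$ on the outputs. Vectors in $\mathbb R^N$, such as $\alpha$, are regarded as supported on the outputs. A set in a subscript denotes restriction. Unmarked norms are Euclidean or operator norms.

Define matrices $X(x)$ and $A(\theta)$ by
$$(X(x)\theta)^l_i=n_{l-1}^{-1/2}W^lx_i^{l-1}+b^l,\qquad (A(\theta)x)^l_i=\mathbf 1[l\ge2]\,n^{-1/2}W^lx_i^{l-1},$$
with $x_i^0=\mathbf x_i$. Then $A$ is linear in $\theta$, and
$$X(x')\theta-X(x)\theta=A(\theta)(x'-x),\qquad \|A(\theta)\|\le\|\theta\|/\sqrt n.\tag{2}$$

Let $\rho=n^{-1/2}\log^2n$. Write $\theta_0=\theta_*+\xi$ with independent summands. The vector $\xi$ has i.i.d. $\mathcal N(0,\rho^2)$ entries on the hidden biases and is zero elsewhere. Thus $\theta_*$ is distributed like $\theta_0$, except that its hidden biases have variance $\sigma_b^2-\rho^2$.

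Stars denote quantities of the ReLU network at $\theta_*$. Let $D_*$ be diagonal, with entries $\mathbf 1[h_{*,g}>0]$ on gates and $0$ on outputs. Put
$$R=(I-A_*D_*)^{-1},\qquad P=RA_*,\qquad H=RX_*,\qquad K=HH^\top.$$
The matrix $A_*$ maps each layer to the next. Hence $R$ is a finite Neumann series, and $P$ maps each layer into strictly higher layers. The matrix $H$ is the Jacobian of $h$ at $\theta_*$. Finally, let $K^\circ$ have entry $\Theta^l_{ii'}$ between units $(l,j,i)$ and $(l,j,i')$ of the same neuron, and zero between different neurons.

**Lemma A.1.** *The matrices $Q^l_{\mathbf x,\mathbf x}$ are positive definite for $l\ge2$. W.h.p. the following hold.*

*(a) The matrices $A_*,X_*,R,P,H,K$ have norm $O(1)$, and $n^{-1}x^l_{*,i}\cdot x^l_{*,i'}=Q^{l+1}_{ii'}+o(1)$ for $1\le l\le L$.*

*(b) For all $k\ge1$, every submatrix of $P$ or $K-K^\circ$ with at most $k$ rows and $k$ columns has norm at most $C\sqrt{k\log n/n}$.*

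*(c) For any fixed $c$, there are $\tilde O(\sqrt n)$ gates with $|h_{*,g}|\le n^{-1/2}\log^cn$, and $\tilde O(1)$ neurons that carry two such gates.*

*(d) $\|\xi\|=O(\log^2n)$, $\|H\xi\|_\infty=O(\rho\sqrt{\log n})$, and $f(\mathbf x,\theta_0)-f(\mathbf x,\theta_*)=\tilde O(n^{-1/2})$.*

*Proof.* A null vector $c$ of $Q^2_{\mathbf x,\mathbf x}$ satisfies $\sum_ic_i\phi(w\cdot\mathbf x_i+b)=0$ for all $w,b$. Choose $w$ so that the numbers $w\cdot\mathbf x_i$ are distinct. The kinks in $b$ are then distinct, so $c=0$. If $Q^l_{\mathbf x,\mathbf x}\succ0$, then $G^l(\mathbf x)$ has full support, and so $Q^{l+1}_{\mathbf x,\mathbf x}\succ0$. By (1) and the Schur product theorem, $\Theta_{\mathbf x,\mathbf x}\succ0$ as well.

All $2\times2$ principal minors of $\Sigma^l_{\mathbf x,\mathbf x}$ are positive. For $l=1$ this uses $\sigma_b>0$ and the distinctness of the inputs. The expectations in (1) are therefore locally Lipschitz in the covariance. Given the lower layers, the neurons of a layer are i.i.d. By Bernstein's inequality and induction, the layer averages corresponding to both expectations in (1) are within $O(\sqrt{\log n/n})$ of their limits. Together with $\|W^l\|=O(\sqrt n)$, this gives (a).

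The conditional densities of one gate, and of two gates of one neuron, are bounded. Markov's inequality gives (c).

For (b), it suffices to treat each of the boundedly many blocks indexed by layers and inputs. We use induction on the higher of the two layers, $l$, and condition on the layers below it. We have $P=A_*+A_*D_*P$ and $H=X_*+A_*D_*H$. The rows of $X_*$ in layer $l$ are orthogonal to the rows of $H$ in lower layers. Hence each block of $P$ or $K$ from a lower layer into layer $l$ has the form $n^{-1/2}W^lM$, where $M$ is conditionally fixed and has bounded norm.

The block of $K$ within layer $l$, for inputs $i,i'$, equals $\Theta^1_{ii'}I$ when $l=1$. For $l\ge2$ it equals
$$\big(n^{-1}x_{*,i}^{l-1}\cdot x_{*,i'}^{l-1}+1\big)I+n^{-1}W^lM(W^l)^\top,\qquad M=D^{l-1}_{*,i}K^{l-1,l-1}_{ii'}D^{l-1}_{*,i'}.$$
The second term has conditional mean $\sigma_w^2n^{-1}\operatorname{tr}(M)I$. By the induction hypothesis with $k=1$ and by (1), the block has conditional mean $(\Theta^l_{ii'}+O(\sqrt{\log n/n}))I$.

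The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a standard Gaussian vector $Z$ satisfies
$$\mathbb P(|Z^\top M'Z-\operatorname{tr}M'|>s)\le2\exp\big(-c\min(s^2/\|M'\|_F^2,\ s/\|M'\|)\big).$$
Test a block against fixed unit vectors $p,p'$. Within a layer, apply the inequality with $M'=\sigma_w^2n^{-1}(pp'^\top)\otimes M$. Between layers, use the Gaussian tail bound. In both cases a deviation $s$ from the mean has probability at most $2e^{-cn\min(s,s^2)}$.

A union bound over supports and $1/4$-nets involves at most $(9n)^{2k}$ pairs of vectors. This proves (b) for $k\le n/\log n$. For larger $k$, (b) follows from (a).

The first two claims in (d) are Gaussian tail bounds. For the third, the last hidden activations at $\theta_0$ and $\theta_*$ differ by a vector of norm $O(\|\xi\|)$ that is independent of $W^{L+1}$. ∎

From now on we work on this event. Part (c) is needed for only finitely many values of $c$.

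## Appendix B. Reduction to One Equation per Gate

### B.1 Stationary pairs

Let $D$ be diagonal, with entries in $[0,1]$ on gates and $0$ on outputs. A pair $(\theta,D)$ determines $h,x,a,\lambda,v$ by a forward and a backward pass:
$$\begin{gathered}h=X(x)\theta,\qquad x=Dh,\qquad \beta a=\mathbf y-m(\mathbf x)+f(\mathbf x,\theta_0)-h_{\rm out},\\ \lambda=a+Dv,\qquad v=A(\theta)^\top\lambda.\end{gathered}\tag{3}$$
The pair is *stationary* if $\theta-\theta_0=X(x)^\top\lambda$. A gate is *consistent* if $h_g>0$ implies $D_g=1$ and $h_g<0$ implies $D_g=0$.

Given a set $F$ of gates and states $\bar D\in\{0,1\}^F$, let $\mathcal L_F$ be the loss obtained by *freezing* them. That is, we replace $\phi(h_g)$ by $\bar D_gh_g$ for $g\in F$ and leave the shift unchanged. Thus $\mathcal L_\emptyset=\mathcal L^\beta$.

**Lemma B.1.** *Every local minimizer $\theta$ of $\mathcal L_F$ belongs to a stationary pair with $D=\bar D$ on $F$ and all other gates consistent.*

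*Proof.* At the unfrozen gates, replace $\phi$ by $\phi_\epsilon(h)=\epsilon\log(1+e^{h/\epsilon})$. Add $\|\cdot-\theta\|^2$ to the loss, and minimize over a closed ball around $\theta$ on which $\theta$ minimizes $\mathcal L_F$. By uniform convergence, the minimizers tend to $\theta$ as $\epsilon\to0$, so their gradients eventually vanish. Take a subsequential limit of the slopes $\phi_\epsilon'(h_g)$ and pass to the limit in the backpropagation formula. ∎

Let $S_0$ be the set of gates with $|h_{*,g}|\le n^{-1/2}\log^3n$. A stationary pair is *admissible* if $\|\theta-\theta_0\|\le\log^3n$ and every gate with $D_g\ne D_{*,g}$ is consistent or lies in $S_0$. By Lemma B.1, each $\theta\in\mathcal M$ belongs to an admissible pair in which all gates are consistent.

### B.2 Uniform estimates

For a stationary pair, let $\Delta\theta,\Delta h,\Delta x$ be the differences from the starred values. Set
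$$u=(D-D_*)h,\qquad t=(D-D_*)v,\qquad e=A(\Delta\theta)^\top\lambda,\qquad Y=(\Delta\theta,\Delta x,\lambda).$$
Equations (2) and (3) give
$$\Delta x=D_*\Delta h+u,\qquad \Delta h=X_*\Delta\theta+A(\theta)\Delta x,\qquad \lambda=R^\top(a+t+D_*e).\tag{4}$$
Combining these with stationarity yields the exact relations
$$\begin{aligned}\theta-\theta_0&=H^\top(a+t)+q_1, & q_1&=H^\top D_*e+(X(x)-X_*)^\top\lambda,\\ \Delta h&=H\xi+K(a+t)+Pu+q_2,\quad & q_2&=Hq_1+RA(\Delta\theta)\Delta x,\\ v&=P^\top(a+t)+q_3, & q_3&=(I+P^\top D_*)e.\end{aligned}\tag{5}$$
Each $q_k$ is a homogeneous quadratic function of $Y$ that depends only on $\theta_*$. By (2),
$$\|q_k(Y)-q_k(\hat Y)\|\le Cn^{-1/2}(\|Y\|+\|\hat Y\|)\,\|Y-\hat Y\|.\tag{6}$$

**Lemma B.2.** *There is a constant $c_1\ge3$ with the following property. Let $S$ be the set of gates with $|h_{*,g}|\le n^{-1/2}\log^{c_1}n$. Uniformly over admissible pairs:*

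*(a) $\|a-\alpha\|$, $\|v\|_\infty$ and $\max_{\text{gates}}|\Delta h_g|$ are $\tilde O(n^{-1/2})$.*

*(b) Every gate outside $S$ has $h_gh_{*,g}>0$ and $D_g=D_{*,g}$.*

*(c) $\|t\|+\|u\|=\tilde O(n^{-1/4})$ and $\|Y\|=\tilde O(1)$. Any two admissible pairs satisfy $\|Y-\hat Y\|=\tilde O(n^{-1/4})$.*

*Proof.* Let $T=\{g:D_g\ne D_{*,g}\}$, which supports $t$ and $u$. A consistent gate in $T$ has $h_gh_{*,g}\le0$. Hence, for every $g\in T$,
$$|u_g|+|h_{*,g}|\le|\Delta h_g|+2n^{-1/2}\log^3n.\tag{7}$$

**First step.** We have $\|\Delta\theta\|=\tilde O(1)$ and $\|A(\theta)\|=O(1)$. By (7), $\|u^l\|\le\|\Delta h^l\|+\tilde O(1)$. Upward induction over layers in (4) gives $\|\Delta h\|+\|\Delta x\|=\tilde O(1)$. Then (3) gives $\|a\|+\|\lambda\|=\tilde O(1)$. Thus $\|Y\|=\tilde O(1)$, and $\|q_k\|=\tilde O(n^{-1/2})$.

**Second step.** Suppose $k=|T|\ge1$. By Lemma A.1, the gate entries of $P^\top a$, $Ka$ and $H\xi$ are $\tilde O(n^{-1/2})$. The last line of (5) gives
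$$\|t^l\|\le\tilde O(\sqrt{k/n})+C\sum_{l'>l}\|t^{l'}\|,$$
so $\|t\|=\tilde O(\sqrt{k/n})$ by downward induction. The middle line of (5), with (7), then gives
$$\|u^l\|+\|h^l_{*,T}\|\le\tilde O(\sqrt{k/n})+C\sum_{l'<l}\|u^{l'}\|.$$
Hence $\|u\|+\|h_{*,T}\|=\tilde O(\sqrt{k/n})$. At least half the gates of $T$ therefore have $|h_{*,g}|=\tilde O(n^{-1/2})$, and Lemma A.1(c) forces $k=\tilde O(\sqrt n)$. It follows that $t$ and $u$ have Euclidean norm $\tilde O(n^{-1/4})$ and $\ell_1$ norm $\tilde O(1)$.

**Third step.** The entries of $P$ and $K-K^\circ$ are $\tilde O(n^{-1/2})$. The $\ell_1$ bounds and (5) give $\|t\|_\infty\le\|v\|_\infty=\tilde O(n^{-1/2})$. Each row of $K^\circ$ has at most $N$ nonzero entries, so the same bound follows for $\Delta h$ on gates. Taking $c_1$ large proves (b). On the outputs, (5) reads
$$\Delta h_{\rm out}=\Theta_{\mathbf x,\mathbf x}\,a+\tilde O(n^{-1/2}).\tag{8}$$

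**Fourth step.** By (3), (8) and Lemma A.1(d), $(\Theta_{\mathbf x,\mathbf x}+\beta I)a=\mathbf y-m(\mathbf x)+\tilde O(n^{-1/2})$. This completes (a). Finally, (4) and (5) place $Y$ within $\tilde O(n^{-1/4})$ of
$$\big(\xi+H^\top\alpha,\ D_*(H\xi+K\alpha),\ R^\top\alpha\big),$$
which does not depend on the pair. This completes (c). ∎

### B.3 The scalar equation

For a gate $g=(l,j,i)$, set $\vartheta_g=\Theta^l_{ii}\ge1$ and
$$w_g=\sqrt n\,\vartheta_g(P^\top\alpha)_g,\qquad z_g=\sqrt n\,(h_*+H\xi+K\alpha)_g-w_gD_{*,g}.$$
These numbers depend only on $(\theta_*,\xi)$. By Lemma A.1,
$$|w_g|+\sqrt n\,|(K\alpha)_g|=O(\sqrt{\log n}),\qquad |z_g-\sqrt n\,h_{*,g}|=O(\log^{5/2}n).\tag{9}$$
In particular, outside $S_0$ we have $|z_g|>|w_g|$, and $z_g$ has the sign of $h_{*,g}$.

Let $S'$ consist of the gates of $S$ whose neuron carries no other gate of $S$. By Lemma A.1(c), $|S|=\tilde O(\sqrt n)$ and $|S\setminus S'|=\tilde O(1)$.

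**Lemma B.3.** *Each admissible pair has an error vector $\varepsilon\in[0,\infty)^S$ with $\|\varepsilon\|=\tilde O(1)$ such that, for $g\in S$,*
$$|\sqrt n\,h_g-z_g-w_gD_g|\le\varepsilon_g,\qquad |\sqrt n\,\vartheta_gv_g-w_g|\le\varepsilon_g.\tag{10}$$
*For any two admissible pairs,*
$$\|(\varepsilon-\hat\varepsilon)_{S'}\|\le\tilde O(n^{-1/4})\big(1+\sqrt n\,\|t-\hat t\|+\sqrt n\,\|u-\hat u\|\big).\tag{11}$$

*Proof.* Let $\varepsilon_g=|\varepsilon_g'|+|\varepsilon_g''|$, where
$$\varepsilon'_g=\sqrt n\,\vartheta_gv_g-w_g,\qquad \varepsilon''_g=\sqrt n\,\big[(\Delta h-H\xi-K\alpha)_g-\vartheta_gt_g\big].$$
Then $\sqrt n\,h_g=z_g+w_gD_g+\varepsilon_g'(D_g-D_{*,g})+\varepsilon_g''$, which proves (10).

For $g\in S'$ we have $(K^\circ t)_g=\vartheta_gt_g$, since $t$ is supported on $S$. Hence (5) gives
$$\varepsilon_g'=\sqrt n\,\vartheta_g\big[P^\top(a-\alpha+t)+q_3\big]_g,\qquad \varepsilon_g''=\sqrt n\,\big[(K-K^\circ)(a-\alpha+t)+Pu+q_2\big]_g.$$
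Only rows and columns in $S$ or among the outputs occur here. By Lemma A.1(b), these submatrices have norm $\tilde O(n^{-1/4})$. Lemma B.2 therefore gives $\|\varepsilon_{S'}\|=\tilde O(1)$. Each of the remaining $\tilde O(1)$ entries is $\tilde O(1)$ by Lemma B.2(a).

For (11), subtract the displayed expressions for the two pairs. Use $\sqrt n\|a-\hat a\|=\tilde O(1)$, and note that $\sqrt n\|q_k-\hat q_k\|=\tilde O(n^{-1/4})$ by (6) and Lemma B.2(c). ∎

## Appendix C. The Distribution of the Gates near the Kink

**Lemma C.1.** *Fix $l,i$ and put $\omega=|\alpha_i|\Theta^l_{ii}\sqrt{\Pi^l}$. Let $\psi$ be measurable with $0\le\psi(z,w)\le C(1+w^2)\mathbf 1[|z|<|w|]$. With $g=(l,j,i)$ and $Z\sim\mathcal N(0,1)$,*
$$\frac1{\sqrt n}\sum_{j=1}^n\psi(z_g,w_g)\longrightarrow\frac1{\sqrt{2\pi\Sigma^l_{ii}}}\ \mathbb E\int\psi(z,\omega Z)\,dz .$$
*For $l=1$, inserting the factor $I_j=\mathbf 1[W^1_{0,j}\mathbf x_k\le W^1_{0,j}\mathbf x_i\text{ for all }k]$ multiplies the limit by $\pi_i$.*

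*Proof.* If $\alpha_i=0$, both sides vanish. Assume $\alpha_i\ne0$. Only gates in $S_0$ contribute to the sum.

Gebelein's (1941) inequality states that $|\operatorname{Corr}(F_1(Z_1),F_2(Z_2))|\le|\operatorname{Corr}(Z_1,Z_2)|$ for jointly Gaussian $Z_1,Z_2$ and square-integrable $F_1,F_2$. Suppose $k=\tilde O(\sqrt n)$ jointly Gaussian variables have a correlation matrix of bounded norm. Its absolute row sums are then $O(\sqrt k)$. A sum of functions of the individual variables, each of variance $\tilde O(1)$, thus has variance $\tilde O(k^{3/2})=o(n)$. We use this twice. Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

**First step: averaging over $\xi$.** Given $\theta_*$, the $z_g$ are jointly Gaussian with means $\sqrt n\,h_{*,g}+O(\sqrt{\log n})$ and covariance at most $K\log^4n$. Their standard deviations satisfy $\log^2n\le\varsigma_g\le C\log^2n$, where the lower bound comes from the neuron's own bias.

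For $g\in S_0$, the density of $z_g$ on $[-|w_g|,|w_g|]$ is therefore uniformly $(1+o(1))c_g$, where
$$c_g=\varphi_{\varsigma_g}(\sqrt n\,h_{*,g})\le1.$$
Indeed, the logarithm of the ratio is $O(\log^3n\cdot\log^{1/2}n/\log^4n)$. With $\Psi(w)=\int\psi(z,w)\,dz$, the variance bound gives
$$\sum_j\psi(z_g,w_g)=(1+o(1))\sum_{j:\,g\in S_0}c_g\Psi(w_g)+o(\sqrt n).$$

**Second step: averaging over the last layer.** Condition on the hidden layers of $\theta_*$, which fixes $S_0$ and the $c_g$. We have $w_g=\alpha_i\vartheta_gW^{L+1}r^L$, where $r^l$ is the $j$th coordinate vector and $r^k=n^{-1/2}D^k_{*,i}W^kr^{k-1}$.

Changing the sign of a neuron's weights and bias shows that, given the lower layers, $\|r^k\|^2$ has mean $\frac12\sigma_w^2\|r^{k-1}\|^2$. By Bernstein's inequality and a union bound, $\|r^L\|^2=(\sigma_w^2/2)^{L-l}+o(1)$ uniformly in $j$.

The $w_g$ are thus centered and jointly Gaussian, with variances $\omega^2+o(1)$ and covariance of bounded norm. The variance bound gives
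$$\sum_{j:\,g\in S_0}c_g\Psi(w_g)=(\mathbb E\Psi(\omega Z)+o(1))\sum_{j:\,g\in S_0}c_g+o(\sqrt n).$$

**Third step: averaging over layer $l$.** Outside $S_0$ we have $c_g\le e^{-c\log^2n}$, so we may sum over all $j$. Write $h_{*,g}=\zeta_j+b^l_{*,j}$. Condition on the weights and the lower biases, which fixes $\zeta_j$ and $\varsigma_g$. The $c_g$ are then independent, with means $n^{-1/2}(\varphi_{\sigma_b}(\zeta_j)+o(1))$. Their sum has variance $O(\sqrt n)$.

Given only the lower layers, the $\zeta_j$ are i.i.d. centered Gaussians of variance $\sigma_w^2Q^l_{ii}+o(1)$. The law of large numbers gives $n^{-1/2}\sum_jc_g\to(2\pi\Sigma^l_{ii})^{-1/2}$.

The factors $I_j$ are fixed under every conditioning except the last. There they change the limit to $\mathbb E[I_j\varphi_{\sigma_b}(\zeta_j)]=\pi_i(2\pi\Sigma^1_{ii})^{-1/2}$. ∎

Define the bistable gates, the pinned gates and the signed gaps by
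$$B=\{g:z_g<0<z_g+w_g\},\qquad B'=\{g:z_g+w_g<0<z_g\},\qquad \Gamma_g=\frac{\beta w_g}{\vartheta_g}\Big(z_g+\frac{w_g}2\Big).$$
Both sets lie in $S_0$. Let $\Phi\ge0$ be measurable with at most linear growth. For $w>0$,
$$\int_{-w}^0\Phi\big(\beta w|z+w/2|/\vartheta\big)\,dz=w\,\mathbb E\,\Phi\big(\beta w^2U/(2\vartheta)\big).$$
Weighting the law of $Z$ by $\sqrt{2\pi}\,Z_+$ makes $Z^2/2$ exponential with mean one. Lemma C.1 therefore yields
$$\frac1{\sqrt n}\sum_{g\in B}\Phi(|\Gamma_g|)\longrightarrow\sum_{l,i}\kappa_{l,i}\,\mathbb E\,\Phi(\gamma_{l,i}UV).\tag{12}$$
Taking $\Phi=1$ gives $|B|/\sqrt n\to\kappa$. The same calculation gives $|B'|/\sqrt n\to\kappa$.

Finally, put $\eta=n^{-1/10}$, and call $g\in S$ *marginal* if $|z_g|<\eta$ or $|z_g+w_g|<\eta$. Given $\theta_*$, the density of $z_g$ is at most one. By Markov's inequality, w.h.p.
$$\text{there are }\tilde O(\eta\sqrt n)=\tilde O(n^{2/5})\text{ marginal gates.}\tag{13}$$

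## Appendix D. Proofs for the Number of Local Minima

The *pattern* of $\theta$ is $\chi(\theta)=(\mathbf 1[h_g(\theta)>0])_{g\in B}$.

**Proposition D.1.** *W.h.p., for some $r=\tilde O(n^{2/5})$:*

*(a) Each $\chi\in\{0,1\}^B$ is the pattern of at most $2^r$ elements of $\mathcal M$.*

*(b) Each $\chi\in\{0,1\}^B$ is within Hamming distance $r$ of the pattern of an element of $\mathcal M$.*

### D.1 Proof of the upper bound (a)

For each $\theta\in\mathcal M$, fix a consistent stationary pair $(\theta,D)$.

**First step: an identity for the loss.** Let $\theta'$ be at bounded distance from $\theta_0$, with ReLU forward pass $h',x'$. By (2),
$$h'-h=X(x)(\theta'-\theta)+A(\theta)(x'-x)+A(\theta'-\theta)(x'-x).$$
Induction over layers gives $\|x'-x\|=O(\|\theta'-\theta\|)$. Take the inner product with $\lambda=a+Dv$ and use stationarity:
$$\langle a,h'-h\rangle=\langle\theta-\theta_0,\theta'-\theta\rangle+\langle v,x'-Dh'\rangle+\tilde O(n^{-1/2})\|\theta'-\theta\|^2.$$
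Expanding the two squares in the loss now gives
$$\mathcal L^\beta(\theta')-\mathcal L^\beta(\theta)=\tfrac12\|h'_{\rm out}-h_{\rm out}\|^2+\big(\tfrac\beta2+\tilde O(n^{-1/2})\big)\|\theta'-\theta\|^2-\beta\langle v,x'-Dh'\rangle.\tag{14}$$

Suppose that distinct $\theta,\theta'\in\mathcal M$ have the same sign, in $\{-,0,+\}$, at every gate. Then $x'=Dh'$, and (14) gives $\mathcal L^\beta(\theta')>\mathcal L^\beta(\theta)$. Exchanging their roles gives a contradiction. So the signs of the gates determine an element of $\mathcal M$.

**Second step: the possible signs.** Let $E(\theta)$ consist of $S\setminus S'$, the marginal gates, and the gates with $\varepsilon_g\ge\eta$. By Lemma B.3 and (13), $|E(\theta)|=\tilde O(n^{2/5})$. Outside $S$ the signs are those of $h_*$. For $g\in S\setminus E(\theta)$, (10) leaves three cases.

1. If $z_g$ and $z_g+w_g$ have the same sign, then $h_g$ has that sign.
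2. If $g\in B'$, then $h_g=0$. Indeed, $h_g>0$ would give $D_g=1$ and hence $h_g<0$ by (10). The case $h_g<0$ is symmetric.
3. If $g\in B$, then $w_g\ge2\eta$, so $v_g>0$. We claim that $h_g\ne0$.

To prove the claim, suppose $h_g=0$, where $g=(l,j,i)$. The vectors $x_1^l,\dots,x_N^l$ are linearly independent, by Lemma A.1 and $\|\Delta x\|=\tilde O(1)$. We can therefore add a small number $s$ to $b^l_j$ and change $W^{l+1}$ by $O(|s|)$ so that $h^{l+1}$ is unchanged. Call the result $\theta_s$.

The other gates of this neuron lie outside $S$, so they keep their nonzero signs for small $s$. Thus $x'-Dh'$ is supported on $g$, where it equals $s_+-D_gs$. By (14),
$$\mathcal L^\beta(\theta_s)+\mathcal L^\beta(\theta_{-s})-2\mathcal L^\beta(\theta)=-\beta v_g|s|+O(s^2).$$
This is negative for small $s\ne0$, which contradicts local minimality and proves the claim.

All signs are thus determined by $\chi(\theta)$, the set $E(\theta)$, and the signs on $E(\theta)$. The last two have at most $(3|S|+1)^{\tilde O(n^{2/5})}=2^{\tilde O(n^{2/5})}$ possibilities. ∎

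### D.2 Proof of the lower bound (b)

Fix $\chi$. All estimates below are uniform in $\chi$. Call state $0$ *safe* for $g$ if $z_g\le-\eta$, and call state $1$ safe if $z_g+w_g\ge\eta$. Let $F$ be the set of gates in $S$ that have $w_g>0$ and a safe state. For each $g\in F$ choose a safe state $\bar D_g$, taking $\bar D_g=\chi_g$ whenever $g\in B$ is not marginal.

**First step: frozen minimizers are admissible.** Let $F'\subseteq F$. The loss $\mathcal L_{F'}$ is continuous and coercive, so it has a global minimizer. By (9), any gate with $\bar D_g\ne D_{*,g}$ lies in $S_0$. At $\theta_*$, freezing therefore changes the forward pass by $O(\|h_{*,S_0}\|)=o(1)$, by induction over layers.

Hence $\mathcal L_{F'}(\theta_*)=O(\log^4n)$, and the minimizer lies within $O(\log^2n)$ of $\theta_0$. Lemma B.1 supplies an admissible pair.

**Second step: releasing the disturbed gates.** Let $(\theta,D)$ be such a pair for $F$. Put
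$$E=(S\setminus S')\cup\{g\in S:\varepsilon_g>\eta/2\},$$
so that $|E|=\tilde O(n^{1/5})$. Let $(\hat\theta,\hat D)$ be such a pair for $F\setminus E$. We bound $\delta_g=|w_g||D_g-\hat D_g|$ for $g\in S$.

- On $F\setminus E$, we have $\delta_g=0$.
- On $F\cap E$, we have $\delta_g=\tilde O(1)$.
- If $g\notin F$ and $w_g>0$, then $-\eta<z_g<z_g+w_g<\eta$. So $g$ is marginal and $\delta_g<2\eta$.
- If $w_g\le0$, the gate is consistent in both pairs, so $(D_g-\hat D_g)(h_g-\hat h_g)\ge0$. Substituting (10) gives $\delta_g\le\varepsilon_g+\hat\varepsilon_g$.

Summing squares and using (13),
$$\|\delta\|^2=\tilde O(n^{1/5}+\eta^2n^{2/5}+1)=\tilde O(n^{1/5}).$$

By (10), both $\sqrt n|h_g-\hat h_g|$ and $\sqrt n|t_g-\hat t_g|$ are at most $\delta_g+\varepsilon_g+\hat\varepsilon_g$. Outside $E$, $u_g$ is the same $1$-Lipschitz function of $h_g$ in the two pairs. On $E$, both $u_g$ and $\hat u_g$ are $\tilde O(n^{-1/2})$. Consequently
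$$\sqrt n\,\|t-\hat t\|+\sqrt n\,\|u-\hat u\|=\tilde O(n^{1/10}).$$
Now (11) gives $\|(\varepsilon-\hat\varepsilon)_{S'}\|=\tilde O(n^{-3/20})$, which is less than $\eta/2$ for large $n$. Hence $\hat\varepsilon_g<\eta$ for every $g\in F\setminus E$.

**Third step: $\hat\theta$ lies in $\mathcal M$.** By safety and (10), each frozen gate has $\hat h_g>0$ if $\bar D_g=1$, and $\hat h_g<0$ if $\bar D_g=0$. These inequalities persist near $\hat\theta$, where the frozen forward pass therefore equals the ReLU forward pass. So $\hat\theta$ is a local minimizer of $\mathcal L^\beta$.

By (5) and Lemma B.2,
$$\mathcal L^\beta(\hat\theta)=\tfrac{\beta^2}2\|\hat a\|^2+\tfrac\beta2\|\hat\theta-\theta_0\|^2=\tfrac\beta2\alpha^\top(\Theta_{\mathbf x,\mathbf x}+\beta I)\alpha+o(1).$$
Since $\Theta_{\mathbf x,\mathbf x}\succ0$ and $\alpha\ne0$, this is less than $\mathcal L^\beta(\theta_0)=\frac12\alpha^\top(\Theta_{\mathbf x,\mathbf x}+\beta I)^2\alpha$. Thus $\hat\theta\in\mathcal M$. Its pattern agrees with $\chi$ outside $E$ and the marginal gates. ∎

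### D.3 Proofs of Theorems 4.1 and 4.2

Proposition D.1 gives
$$2^{|B|}(|B|+1)^{-r}\le|\mathcal M|\le2^{|B|+r}.$$
Hence $\log_2|\mathcal M|=|B|+\tilde O(n^{2/5})$, and (12) gives the limit. If an element of $\mathcal M$ were not strict, it would be a limit of other local minimizers with the same loss. This contradicts finiteness, and Theorem 4.1 follows.

By the second step of Appendix D.1, the zero gates of $\theta\in\mathcal M$ coincide with $B'$ outside $E(\theta)$. Their number is therefore $(\kappa+o(1))\sqrt n$.

At training inputs, the prediction bound follows from (8), Lemma B.2(a) and Lemma A.1(d). For any other $x'$, append it to the inputs, give it consistent gates, and set its coordinate of $a$ to zero. Stationarity is unaffected, since $\lambda$ vanishes on the new units. Lemma A.1 and the first three steps of Lemma B.2 apply to the enlarged set of inputs. The new row of (8) gives
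$$f(x',\theta)-f(x',\theta_0)=\Theta_{x',\mathbf x}\,\alpha+\tilde O(n^{-1/2}).$$
This proves Theorem 4.2. ∎

## Appendix E. Proofs for the Loss Values

For a pattern $\chi$, let $\mathcal E(\chi)=\sum_{g\in B}\big((\Gamma_g)_+-\Gamma_g\chi_g\big)$. Each gate contributes $0$ in one state and $|\Gamma_g|$ in the other.

**Lemma E.1.** *W.h.p., uniformly over $\theta\in\mathcal M$,*
$$\mathcal L^\beta(\theta)-\min\mathcal L^\beta=\mathcal E(\chi(\theta))/n+\tilde O(n^{-3/5}).$$

*Proof.* Take $\theta,\theta'\in\mathcal M$, apply (14) in both directions and subtract. Lemma B.2(c) gives $\|\theta'-\theta\|^2=\tilde O(n^{-1/2})$, so
$$\mathcal L^\beta(\theta')-\mathcal L^\beta(\theta)=-\frac\beta2\sum_{g\in S}(D'_g-D_g)(v_gh'_g+v'_gh_g)+\tilde O(n^{-1}).$$
Each summand is $\tilde O(n^{-1})$, so the gates in $E(\theta)\cup E(\theta')$ contribute $\tilde O(n^{-3/5})$.

For the other gates, use the three cases of Appendix D.1. The summand vanishes in the first two. In the third, $D_g=\chi_g(\theta)$ and $D'_g=\chi_g(\theta')$. When these differ, (10) gives
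$$n(v_gh_g'+v_g'h_g)=w_g(2z_g+w_g)/\vartheta_g+\tilde O(\eta).$$
Summing over gates,
$$\mathcal L^\beta(\theta')-\mathcal L^\beta(\theta)=\big(\mathcal E(\chi(\theta'))-\mathcal E(\chi(\theta))\big)/n+\tilde O(n^{-3/5}).$$
The global minimum is attained in $\mathcal M$, and $\mathcal E\ge0$. By Proposition D.1(b) and $|\Gamma_g|=\tilde O(1)$, some element of $\mathcal M$ has $\mathcal E=\tilde O(n^{2/5})$. The lemma follows. ∎

*Proof of Theorem 5.1.* Let $\mathsf N(s)$ be the number of patterns with $\mathcal E\le s\sqrt n$. Fix $0<s'<s<s''$. By Proposition D.1 and Lemma E.1, the count in the theorem lies w.h.p. between $e^{-o(\sqrt n)}\mathsf N(s')$ and $e^{o(\sqrt n)}\mathsf N(s'')$. The function $\mathcal C$ is concave, hence continuous on $(0,\infty)$. It therefore suffices to prove $n^{-1/2}\log\mathsf N(s)\to\mathcal C(s)$.

By (12), for each $\tau\ge0$,
$$\sum_\chi e^{-\tau\mathcal E(\chi)}=\prod_{g\in B}\big(1+e^{-\tau|\Gamma_g|}\big)=e^{(\Lambda(\tau)+o(1))\sqrt n}.$$
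This gives the upper bound $\log\mathsf N(s)\le(\tau s+\Lambda(\tau)+o(1))\sqrt n$.

For the lower bound, note that $-\Lambda'$ decreases continuously from $\bar s$ to $0$. Choose $\tau$ with $-\Lambda'(\tau)<s$, and draw $\chi$ with probability proportional to $e^{-\tau\mathcal E(\chi)}$. Its coordinates are independent. By (12), $\mathcal E$ has mean $(-\Lambda'(\tau)+o(1))\sqrt n$, and its variance is $\tilde O(\sqrt n)$.

By Chebyshev's inequality, the patterns whose $\mathcal E$ is within $n^{1/3}$ of this mean have total probability at least $1/2$. Each of them has probability $\exp(-(\Lambda(\tau)-\tau\Lambda'(\tau)+o(1))\sqrt n)$. Thus
$$n^{-1/2}\log\mathsf N(s)\ge\Lambda(\tau)-\tau\Lambda'(\tau)-o(1).$$
Let $\tau$ decrease to the infimum $\tau_s$ of its allowed values. Either $\tau_s=0$ or $-\Lambda'(\tau_s)=s$. In both cases the bound tends to $\Lambda(\tau_s)+\tau_ss\ge\mathcal C(s)$.

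Finally, $\max_\chi\mathcal E=\sum_{g\in B}|\Gamma_g|=(2\bar s+o(1))\sqrt n$, because $\mathbb E\,UV=1/2$. Proposition D.1(b) and Lemma E.1 give the last assertion. ∎

*Proof of Theorem 5.2.* Let $\theta$ minimize $\mathcal L^\beta$ over $\mathcal V$. Near $\theta$, the data term does not depend on the incoming parameters of dead neurons, and their penalty is minimized on $\mathcal V$. So $\theta$ is a local minimizer of $\mathcal L^\beta$. Since $\theta_0\in\mathcal V$, we have $\theta\in\mathcal M$.

Consider $g=(1,j,i)\in B\cap S'$ with $I_j=1$. The other gates of this neuron lie outside $S$, and their starred preactivations are at most $h_{*,g}$. They are therefore negative, so $D_*$ vanishes on them.

In the first layer $H$ agrees with $X_*$, and $R^\top\alpha=\alpha+D_*P^\top\alpha$. Hence
$$\sqrt n\,(K\alpha)_g=\sqrt n\sum_k\Theta^1_{ik}\,(D_*P^\top\alpha)_{(1,j,k)}=w_gD_{*,g}.$$
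It follows that $z_g=\sqrt n\,h_g(\theta_0)$. Since $z_g<0$ and $I_j=1$, the neuron is dead, and so $\chi_g(\theta)=0$. Consequently
$$\mathcal E(\chi(\theta))\ge\sum_{g=(1,j,i)\in B}I_j\,(\Gamma_g)_+-\tilde O(1).$$
The positive part selects half of each interval $-w<z<0$. By Lemma C.1 and the calculation leading to (12), the sum equals $\big(\frac14\sum_i\pi_i\kappa_{1,i}\gamma_{1,i}+o(1)\big)\sqrt n$. Lemma E.1 completes the proof. ∎
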